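\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\sI{\mathcal{I}}
\def\sN{\mathcal{N}}
\def\sT{\mathcal{T}}
\def\sB{\mathcal{B}}
\def\btheta{\boldsymbol{\theta}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\Large\textsc{A Short Proof of Mode Preservation and Tempering for Mini-batch Metropolis-Hastings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running the Metropolis-Hastings (MH) algorithm on mini-batches saves computation but changes its stationary distribution. Wu, Wang and Wong proved that the new distribution keeps the well-separated modes of the likelihood and is close to a tempered posterior. Their proof controls the mini-batch bias through a $U$-statistic of growing order whose kernel is a supremum over the parameter. We give a short, elementary proof of both theorems. For fixed data, the bias factor is an elementary symmetric mean, so Maclaurin's inequality bounds it at all parameter values at once by a single sample average. The tempering theorem then follows from Chebyshev's inequality, and mode preservation reduces to the usual consistency argument for the full-data likelihood. The proof also lowers both failure probabilities to $O(1/n)$ and removes the dimension from the tempering bound.
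\end{abstract}

\section{Introduction}

Each step of the MH algorithm evaluates the likelihood of all $n$ observations, which is expensive when $n$ is large. A natural remedy is to use a random batch of $m$ observations instead, and to multiply their average log likelihood by a factor $c_n$ smaller than $n$. Wu, Wang and Wong \cite{wu} call the resulting sampler MH with batch tempering (MHBT). Its stationary distribution is the posterior at temperature $n/c_n$ times a bias factor. Their two main theorems say that this factor does not destroy well-separated local optima, and that its effect on the Kullback-Leibler (KL) divergence vanishes.

Earlier analyses of such bias factors are of three kinds. The first uses a normal approximation. In this way Li and Wong \cite{li} obtained the value $c_n^2\sigma_{\btheta}^2/(2m)$ for the log bias, where $\sigma_{\btheta}^2$ is the variance of one log likelihood term. The second uses batches built from independent choices. When each observation is included by its own coin flip, the stationary density factorizes. Following the discussion in \cite[Section 6.1]{bardenet}, Bieringer et al.\ \cite{bieringer} studied this scheme for regression with bounded regression functions, and bounded a KL divergence by $c_n^2/m$ times a sample average. Theirs is the earlier bound closest in form to ours. Zhao and Tang \cite{zhao} proved total variation bounds for batches drawn with replacement, assuming among other things a uniformly Lipschitz loss and a unique risk minimizer.

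The third kind is the original argument of \cite{wu}, the only proof we know of the two theorems in their stated setting, where batches are drawn without replacement and the log likelihood is unbounded. It first derives a uniform tail bound for one batch, with separate regimes for moderate and large deviations. It integrates this bound to estimate two moments of the supremum of an exponentiated empirical process. It then uses that supremum as the kernel of a $U$-statistic of order $m$, bounds the variance by averaging over permutations, and treats the infimum likewise.

We replace these steps by one deterministic inequality. The bias is centered at the full-data log likelihood instead of its expectation, and the data are held fixed. Jensen's inequality then shows that the log bias is nonnegative. Maclaurin's inequality shows that it is at most $c_n^2/m$ times a sample average that does not involve the parameter. No random batch has to be controlled uniformly in the parameter.

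The tools are classical. The case of Maclaurin's inequality \cite{hlp} that we need is also the exponential case of Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{hoeffding}; see \cite{ai} for a recent extension. We prove it in a few lines by the familiar smoothing argument. Once the bias is removed, mode preservation follows from a standard net argument and the same final comparison as in \cite{wu}. No result of \cite{wu} is used.

Section~\ref{sec_methods} describes the sampler and states the theorems, and Appendix~\ref{app_proofs} contains their complete proofs. Appendix~\ref{app_dim}, which these proofs do not need, examines a convention on constants that is implicit in \cite{wu} when the dimension grows.

\section{Methods}
\label{sec_methods}

We first write the stationary distribution as a tempered posterior with a bias term. We then state the two theorems, keeping the notation and numbering of the arXiv version of \cite{wu}.

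\subsection{The stationary distribution of MHBT}

Let $X_1,\dots,X_n$ be iid from $p_{\btheta^*}$, a member of a family of densities $p_{\btheta}$ on $\mathcal X$ indexed by $\Theta\subset\R^d$. As in \cite{wu}, the prior is flat. Let $\sI_m$ be the family of $m$-element subsets of $\{1,\dots,n\}$, where $m\le n$. The full-data, batch and population log likelihoods are
\[
\mu(\btheta)=\frac1n\sum_{i=1}^n\log p_{\btheta}(X_i),\qquad
\hat\mu_I(\btheta)=\frac1m\sum_{i\in I}\log p_{\btheta}(X_i),\qquad
\mu_{\btheta}=\E\log p_{\btheta}(X),
\]
where $I\in\sI_m$ and $\E$ denotes expectation under $\btheta^*$.

MHBT is the MH algorithm on pairs $(\btheta,I)$ with target proportional to $e^{c_n\hat\mu_I(\btheta)}$, in which every proposal comes with a fresh uniform batch. The $\btheta$-marginal of this target is
\begin{align}
\tilde\pi(\btheta)\propto e^{c_n\mu(\btheta)+b(\btheta)},\qquad
b(\btheta)=\log\Bigg[\binom nm^{-1}\sum_{I\in\sI_m}e^{c_n(\hat\mu_I(\btheta)-\mu(\btheta))}\Bigg].
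\label{eq_marginal}
\end{align}
The posterior at temperature $T=n/c_n$ is $\pi_T(\btheta)\propto e^{c_n\mu(\btheta)}$. Thus $b$ is the log bias caused by batching.

\subsection{Local optima and distance to the tempered posterior}

The assumptions are those of \cite{wu}. The first two concern smoothness in the observation and in the parameter.

\begin{assum}
\label{as_x}
There are a measurable vector-valued map $\sT$ and constants $L_0,\delta_1>0$ with $\E e^{\delta_1\|\sT(X)\|_1}<\infty$ and
\[
|\log p_{\btheta}(x)-\log p_{\btheta}(y)|\le L_0\|\sT(x)-\sT(y)\|_1\qquad(\btheta\in\Theta,\ x,y\in\mathcal X).
\]
\end{assum}

\begin{assum}
\label{as_theta}
There are a measurable $M\ge0$ and a constant $\delta_2>0$ with $\E e^{\delta_2M(X)}<\infty$ and
\[
|\log p_{\btheta}(x)-\log p_{\btheta'}(x)|\le M(x)\|\btheta-\btheta'\|_1\qquad(\btheta,\btheta'\in\Theta,\ x\in\mathcal X).
\]
\end{assum}

\begin{assum}
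\label{as_mode}
The map $\btheta\mapsto\mu_{\btheta}$ is $C^2$, and $\btheta_0$ is an interior stationary point at which its Hessian is negative definite.
\end{assum}

Write $\sB(\btheta_0;\delta)=\{\btheta\in\Theta:\|\btheta-\btheta_0\|_2<\delta\}$. By Assumption~\ref{as_mode} and Taylor's theorem, there are $\epsilon_0,\delta_0>0$ with\footnote{The square in \eqref{eq_growth} is missing in the text of \cite{wu}, but both the proof and the formula for $\delta_n$ there use it.}
\begin{align}
\mu_{\btheta_0}-\mu_{\btheta}\ge\epsilon_0\|\btheta-\btheta_0\|_2^2\qquad\text{for }\btheta\in\Omega:=\sB(\btheta_0;\delta_0).
\label{eq_growth}
\end{align}
An $r$-net of $\Omega$ is a subset that comes within $\ell_1$ distance $r$ of every point of $\Omega$. Since $\Omega$ is bounded, there is a constant $C_0$ such that
\begin{align}
\Omega\text{ has an $r$-net of at most }(C_0/r)^d\text{ points for every }0<r\le1.
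\label{eq_cover}
\end{align}

The model and its dimension $d$ may vary with $n$. In that case $L_0,\delta_1,\delta_2,\epsilon_0,\delta_0,C_0$ and the bounds on the two exponential moments are taken to be independent of $n$, as they are in the proofs of \cite{wu}. Below, $C$ and $K$ depend only on the constants in Assumptions~\ref{as_x} and~\ref{as_theta}.

\begin{thm}
\label{thm_mode}
Let Assumptions~\ref{as_x}--\ref{as_mode} hold, and suppose that for some $\alpha>0$,
\begin{align}
c_n\to\infty,\qquad \frac{d\,c_n^{2+\alpha}\log c_n}{m}\to0.
\label{eq_rate}
\end{align}
Fix $t\in(0,1/2)$ and put
\[
\kappa=\log\frac1{1-2t},\qquad \delta_n=\sqrt{\frac{3\kappa}{\epsilon_0c_n}},\qquad R_n=\{\btheta\in\Theta:\delta_n<\|\btheta-\btheta_0\|_2<\delta_0\}.
\]
For large $n$, with probability at least $1-C/n$,
\begin{align}
\sup_{\btheta\in R_n}\log\tilde\pi(\btheta)\le\sup_{\btheta\in\sB(\btheta_0;\delta_n)}\log\tilde\pi(\btheta)-\kappa.
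\label{eq_mode}
\end{align}
In particular, for large $n$ the failure probability is at most $\eta_n=(t^2\lfloor n/m\rfloor c_n^\alpha)^{-1}$.
\end{thm}

So $\tilde\pi$ has a local maximum within distance $\delta_n$ of $\btheta_0$ with high probability. For the comparison with $\pi_T$, one further assumption is made in \cite{wu}.

\begin{assum}
\label{as_compact}
The parameter space is compact (and has positive volume, so that densities on it are defined).
\end{assum}

\begin{thm}
\label{thm_kl}
Let Assumption~\ref{as_x} hold, let $c_n/m\to0$, and suppose $\pi_T$ can be normalized. For large $n$, with probability at least $1-C/n$,
\begin{align}
D_{KL}(\pi_T\Vert\tilde\pi)\le Kc_n^2/m.
\label{eq_kl}
\end{align}
In particular, suppose Assumptions~\ref{as_x}, \ref{as_theta}, \ref{as_compact} and \eqref{eq_rate} hold, and $\epsilon_n\to0$ more slowly than $c_n^{-\alpha/2}$. Then for large $n$ we have $D_{KL}(\pi_T\Vert\tilde\pi)\le\epsilon_n$, except with probability at most $\eta_n'=(\epsilon_n^2\lfloor n/m\rfloor c_n^\alpha)^{-1}$.
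\end{thm}

The statements with $\eta_n$ and $\eta'_n$ are Theorems 1 and 2 of \cite{wu}. Both theorems are proved in Appendix~\ref{app_proofs}.

\begin{remark}
\mbox{}
\begin{enumerate}
\item The bound \eqref{eq_kl} involves neither $d$ nor smoothness in $\btheta$. It tends to zero whenever $c_n=o(\sqrt m)$.
\item For a fixed model, the convention on constants is no restriction. For growing $d$, Appendix~\ref{app_dim} shows that the uniformity of $C_0$ can be dropped if $dc_n^2\log d=o(n)$ or if $\sT$ has a fixed number of coordinates. It also shows that it cannot be dropped in general, here or in \cite{wu}.
\end{enumerate}
\end{remark}

\section{Conclusion}

The mini-batch bias of MHBT can be bounded before any probability is taken over the data. Its logarithm lies between $0$ and $c_n^2/m$ times one sample average, uniformly on the parameter space. This gives the tempering theorem directly and reduces mode preservation to a statement about the full-data likelihood. The dimension enters only in that last statement, where it is compared with $n$ and not with the batch size.

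\appendixtitleon
\begin{appendices}

\section{Proofs of the main theorems}
\label{app_proofs}

Write $c=c_n$, $P_nh=\frac1n\sum_ih(X_i)$ and $f_{\btheta}=\log p_{\btheta}-\mu_{\btheta}$. Then $\E f_{\btheta}=0$ and $P_nf_{\btheta}=\mu(\btheta)-\mu_{\btheta}$. Averaging Assumption~\ref{as_x} over $y$ gives
\[
|f_{\btheta}|\le F:=L_0\big(\|\sT\|_1+\E\|\sT\|_1\big).
\]
Put $a=\delta_1/(2L_0)$ and $G=a^{-2}e^{aF}$. For $|s|\le a$ we have $\sum_{j\ge2}|sF|^j/j!\le(s/a)^2e^{aF}$, and so
\begin{align}
e^{sf_{\btheta}}\le1+sf_{\btheta}+s^2G\qquad(|s|\le a,\ \btheta\in\Theta).
\label{eq_taylor}
\end{align}
By Jensen's inequality, $\E G^2\le a^{-4}(\E e^{\delta_1\|\sT\|_1})^2$, which is bounded. Fix a constant $K\ge\E G+1$. Chebyshev's inequality gives
\begin{align}
P(P_nG>K)\le\E G^2/n.
\label{eq_cheb}
\end{align}
The first lemma averages \eqref{eq_taylor} over the sample, and the second averages it over the population.

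\begin{lem}
\label{lem_bias}
Let Assumption~\ref{as_x} hold and $c/m\le a$. For every dataset and every $\btheta\in\Theta$,
\[
0\le b(\btheta)\le\frac{c^2}{m}P_nG.
\]
\end{lem}

\begin{proof}
The average of $\hat\mu_I(\btheta)$ over $I\in\sI_m$ is $\mu(\btheta)$, so $b(\btheta)\ge0$ by Jensen's inequality.

For the upper bound we use Maclaurin's inequality: positive numbers $y_1,\dots,y_n$ with mean $\bar y$ satisfy
\begin{align}
\binom nm^{-1}\sum_{I\in\sI_m}\prod_{i\in I}y_i\le\bar y^{\,m}.
\label{eq_mac}
\end{align}
To see this, replace a pair $y_i<\bar y<y_j$ by $\bar y$ and $y_i+y_j-\bar y$. The sum of the pair is unchanged, and its product grows by $(\bar y-y_i)(y_j-\bar y)$. The left side of \eqref{eq_mac} has the form $A_0+A_1(y_i+y_j)+A_2y_iy_j$, with nonnegative coefficients depending only on the other numbers, so it does not decrease. After at most $n$ such steps all the numbers equal $\bar y$, and \eqref{eq_mac} is an equality.

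Now take $s=c/m$ and $y_i=e^{sf_{\btheta}(X_i)}$. The left side of \eqref{eq_mac} equals $e^{cP_nf_{\btheta}+b(\btheta)}$. Hence, by \eqref{eq_taylor},
\[
cP_nf_{\btheta}+b(\btheta)\le m\log\bar y\le m(\bar y-1)\le cP_nf_{\btheta}+\frac{c^2}{m}P_nG.\qedhere
\]
\end{proof}

\begin{lem}
\label{lem_full}
Under the hypotheses of Theorem~\ref{thm_mode}, fix $u>0$. For large $n$, with probability at least $1-C/n$, we have $\sup_{\btheta\in\Omega}c|P_nf_{\btheta}|\le2u$.
\end{lem}

\begin{proof}
By \eqref{eq_taylor}, $\E e^{sf_{\btheta}}\le e^{Ks^2}$ for $|s|\le a$. For large $n$, the Chernoff bound with $s=\pm u/(2Kc)$ therefore gives, for each $\btheta$,
\[
P(c|P_nf_{\btheta}|>u)\le2e^{-nu^2/(4Kc^2)}.
\]
Let $H=M+\E M$, and let $\sN$ be a $c^{-2}$-net as in \eqref{eq_cover}, so that $\log|\sN|\le d\log(C_0c^2)$. By \eqref{eq_rate} and Assumption~\ref{as_theta},
\begin{align}
\log|\sN|=o(n/c^2),\quad\text{and each $\btheta\in\Omega$ has a $\btheta'\in\sN$ with }|f_{\btheta}-f_{\btheta'}|\le c^{-2}H.
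\label{eq_net}
\end{align}
A union bound shows that $c|P_nf_{\btheta'}|\le u$ for all $\btheta'\in\sN$, except with probability at most $e^{-nu^2/(8Kc^2)}$. This is $o(1/n)$, because $c^{2+\alpha}\le n$ for large $n$ and so $n/c^2\ge n^{\alpha/(2+\alpha)}$. By Chebyshev's inequality, $P_nH\le\E H+1$ except with probability at most $\E H^2/n$. When both events occur, every $\btheta\in\Omega$ satisfies $c|P_nf_{\btheta}|\le u+(\E H+1)/c$, which is at most $2u$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_mode}]
Note that $c^2/m\to0$. Apply Lemma~\ref{lem_bias} with \eqref{eq_cheb}, and Lemma~\ref{lem_full} with $u=\kappa/4$. For large $n$, with probability at least $1-C/n$, we get $0\le b(\btheta)\le\kappa$ and $c|P_nf_{\btheta}|\le\kappa/2$ throughout $\Omega$. Since $c\epsilon_0\delta_n^2=3\kappa$, equations \eqref{eq_marginal} and \eqref{eq_growth} give, for all $\btheta\in R_n$,
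\begin{align*}
\log\tilde\pi(\btheta)-\log\tilde\pi(\btheta_0)
&=c(\mu_{\btheta}-\mu_{\btheta_0})+cP_n(f_{\btheta}-f_{\btheta_0})+\big(b(\btheta)-b(\btheta_0)\big)\\
&\le-3\kappa+\kappa+\kappa=-\kappa.
\end{align*}
This implies \eqref{eq_mode}. Finally, $1/n=o(\eta_n)$ because $c^\alpha/m\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_kl}]
By \eqref{eq_marginal}, $\tilde\pi=e^b\pi_T/\int e^b\pi_T$. Lemma~\ref{lem_bias} gives
\[
D_{KL}(\pi_T\Vert\tilde\pi)=\log\int e^b\pi_T-\int b\,\pi_T\le\frac{c^2}{m}P_nG,
\]
and \eqref{eq_kl} follows from \eqref{eq_cheb}. Under Assumptions~\ref{as_theta} and~\ref{as_compact}, $\mu(\cdot)$ is continuous on a compact set, so $\pi_T$ can be normalized. Under \eqref{eq_rate}, $c^2/m=o(c^{-\alpha})=o(\epsilon_n)$ and $1/n=o(\eta_n')$.
\end{proof}

\section{The covering constant in growing dimension}
\label{app_dim}

The first lemma of \cite{wu} covers $\Omega$ by $\ell_1$ balls and absorbs the diameter of $\Omega$ into a constant. This is the convention that $C_0$ in \eqref{eq_cover} does not depend on $n$. It is not automatic, since a Euclidean ball of radius $\delta_0$ has $\ell_1$ radius $\delta_0\sqrt d$. Here we record what happens without it. Theorem~\ref{thm_kl} is not affected.

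\begin{proposition}
Allow $C_0$ to depend on $n$, and keep all other hypotheses of Theorem~\ref{thm_mode}.
\begin{enumerate}
\item The theorem still holds if $dc_n^2\log d=o(n)$.
\item The theorem still holds if $\sT$ takes values in $\R^k$ with $k$ fixed.
\item In general, \eqref{eq_mode} can fail with probability tending to one.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix~\ref{app_proofs} uses \eqref{eq_cover} only to find a set $\sN\subset\Omega$ satisfying \eqref{eq_net} for some $H$ with $\E H^2$ bounded. In Cases 1 and 2 we find such a set in another way.

\textbf{Case 1.} A maximal $r$-separated subset of $\Omega$ is an $r$-net. By comparing volumes of $\ell_1$ balls, it has at most $(1+2\delta_0\sqrt d/r)^d$ points. For $r=c^{-2}$ this gives $\log|\sN|=O(d\log c+d\log d)=o(n/c^2)$.

\textbf{Case 2.} For those $n$ with $d\le c^{4k}$, use the net of Case 1. Otherwise, split $\{x:\|\sT(x)\|_1\le c^2\}$ into $O(c^{4k})$ nonempty cells on which $\sT$ varies by at most $c^{-2}$ in $\ell_1$, and pick a point $z_j$ in each. Classify the points $\btheta\in\Omega$ by the integers $\lfloor c^2f_{\btheta}(z_j)\rfloor$, each of which is $O(c^4)$. Let $\sN$ contain one point of each class. Then $\log|\sN|=O(c^{4k}\log c)=O(d\log c)$. If $\btheta$ and $\btheta'$ lie in the same class, then $|f_{\btheta}-f_{\btheta'}|$ is at most $(1+2L_0)c^{-2}$ on the cells, and at most $2F\le2c^{-2}F\|\sT\|_1$ elsewhere. So \eqref{eq_net} holds with $H=1+2L_0+2F\|\sT\|_1$.

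\textbf{Case 3.} Let $d\to\infty$, and take $m=n=\lceil d\sqrt{\log d}\,\rceil$, $c=\log\log d$ and $\alpha=1$. Then \eqref{eq_rate} holds and $b=0$. Let $\Theta$ be the closed Euclidean unit ball, $\btheta^*=\btheta_0=0$ and $J=\lfloor\frac12d\log d\rfloor$.

The cube $(\frac1{2\sqrt d},\frac1{\sqrt d})^d$ has volume $(2\sqrt d)^{-d}$, and an $\ell_1$ ball of radius $2$ has volume $4^d/d!\le(4e/d)^d$. For large $d$, the cube thus contains at least $(\sqrt d/(8e))^d\ge2^J$ points at mutual $\ell_1$ distances greater than $2$. Label $2^J$ of them as $\btheta_v$, $v\in\{\pm1\}^J$.

Let $\psi$ be the convolution of $\min\{1,(\frac32-2\|\cdot\|_1)_+\}$ with a smooth probability density supported in the $\ell_1$ ball of radius $\frac14$. Then $0\le\psi\le1$, $\psi(0)=1$, $\psi$ is $2$-Lipschitz in $\ell_1$, and $\psi$ vanishes outside the unit $\ell_1$ ball. For $x=(j,y,z)\in\{1,\dots,J\}\times\{\pm1\}^2$, define
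\[
h_{\btheta}(j)=\frac12\sum_vv_j\,\psi(\btheta-\btheta_v),\qquad
p_{\btheta}(x)=\frac1{4J}\big(1+yh_{\btheta}(j)\big)\Big(1+\frac z4\|\btheta\|_2\Big).
\]
The summands have disjoint supports, so $|h_{\btheta}|\le\frac12$ and $h_{\btheta}(j)$ is $1$-Lipschitz in $\btheta$ for the $\ell_1$ norm. Also $h_{\btheta}=0$ when $\|\btheta\|_2<\frac12-\frac1{\sqrt d}$. Assumption~\ref{as_x} holds with $L_0=1$ and $\sT(x)$ the indicator vector of $x$. Assumption~\ref{as_theta} holds with $M=3$. Since
\[
\mu_{\btheta}-\mu_0=\frac1{2J}\sum_{j}\log\big(1-h_{\btheta}(j)^2\big)+\frac12\log\Big(1-\frac{\|\btheta\|_2^2}{16}\Big),
\]
Assumption~\ref{as_mode} and \eqref{eq_growth} hold with $\epsilon_0=1/32$ and $\delta_0=1$.

Write $X_i=(j_i,y_i,z_i)$, and let $q$ be the fraction of observations whose label $j_i$ occurs more than once. Then $\E q\le n/J\to0$. Choose $v$ with $v_{j_i}=y_i$ for all the other observations. For large $d$, we have $\btheta_v\in R_n$ and
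\[
\mu(\btheta_v)-\mu(0)\ge(1-q)\log\tfrac32+q\log\tfrac12+\log\tfrac34=\log\tfrac98-q\log3.
\]
On $\sB(0;\delta_n)$, however, $\mu(\btheta)-\mu(0)\le\delta_n/4\to0$. Hence \eqref{eq_mode} fails with probability tending to one.
\end{proof}

\end{appendices}

\end{document}
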